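# When Spike-and-Flat Survives Projection: A Sharp Threshold for Restricted KL-Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Pro-KLShampoo restricts one Kronecker factor of KL-Shampoo to $r$ free eigendirections and one shared eigenvalue. Its choice of subspace rests on a conjecture of Sun and Wei: if the unrestricted factor is spike-and-flat, so is the whitened second moment at the restricted optimum. We settle the dimension-free form of this conjecture for global optima of the population objective, measuring flatness by the ratio of the extreme tail eigenvalues. The answer depends on the *floor* $\delta$, a lower bound on the ratio of true to fitted second moment along rank-one directions. It changes at
$$\delta_*=1-(3/4)^{1/4}\approx0.0694 .$$
For $\delta>\delta_*$ and $r$ at most a third of the dimension, restriction multiplies the spread of the tail by a factor whose worst case is $\Theta((\delta-\delta_*)^{-2})$. For every $\delta<\delta_*$, we construct high-dimensional Gaussian gradients with arbitrarily flat tails on which every restricted optimum discards a true spike and creates spurious ones. Their height reaches order $\delta^{-1/2}$ as $\delta\to0$. We also prove a converse to the AM/GM bound on the approximation gap. Once optimized over eigenvalue subsets, that bound overestimates the gap by at most a factor $1/\delta$, and this factor is sharp.

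## 1 Introduction

KL-Shampoo (Lin et al., 2025) fits the Kronecker preconditioner of Shampoo (Gupta et al., 2018) by minimizing a Gaussian KL divergence. Sun and Wei (2026) observed that the fitted factors have a few large eigenvalues above a nearly constant tail. Their optimizer, Pro-KLShampoo, saves memory by forcing the right factor to have exactly this shape.

The two factors are fitted jointly. Restricting the right factor therefore moves the left one, which changes the matrix that the right factor has to approximate. Sun and Wei (2026, §3.2) conjecture that this new matrix is again spike-and-flat, with its dominant eigenvalues among the top $r$. They support the conjecture with measurements and use it to justify subspace tracking. Their guarantee on the cost of the restriction is an upper bound on the KL gap, which controls the tail on average.

We determine how far these two statements can be strengthened. Our contributions:

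1. **A sharp converse to the gap bound.** Under floor $\delta$, the KL gap lies between $\delta$ and $1$ times the best AM/GM bound. Neither constant can be improved (Claim 1).

2. **The conjecture holds above $\delta_*$.** For $\delta>\delta_*$ and $r\le n/3$, every restricted optimum inherits a flat tail, eigenvalue by eigenvalue. No eigengap is assumed, and the constants do not depend on the dimension (Theorem 1). The dependence on $\delta-\delta_*$ is optimal (Theorem 3).

3. **The conjecture fails below $\delta_*$.** For every $\delta<\delta_*$, in sufficiently high dimension, an arbitrarily small ripple in the tail can be amplified into new spikes of fixed height (Theorem 2).

## 2 Background

We write $\|\cdot\|$ for the operator norm, $\tau$ for the trace divided by the dimension, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Put $\varphi(x)=x-1-\log x$. The *tail spread* of an $n\times n$ matrix $A\succ0$ is
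$$\mathrm{sp}_r(A)=\lambda_{r+1}(A)/\lambda_n(A)-1,\qquad 1\le r<n .$$

### 2.1 KL-Shampoo and its restriction

Let $G\in\mathbb R^{m\times n}$ be a random gradient whose row-major vectorization has second moment $\Sigma\succ0$. Up to a constant, the KL divergence from $\mathcal N(0,\Sigma)$ to $\mathcal N(0,L\otimes R)$ is
$$\mathcal J(L,R)=\tfrac12\big[n\log\det L+m\log\det R+\mathrm{Tr}(R^{-1}\Phi_L)\big],\qquad \Phi_L=\mathbb E[G^\top L^{-1}G].$$
A full optimum $(L^*,R^*)$, with value $\mathcal J^{\rm full}$, satisfies
$$L^*=\tfrac1n\mathbb E[GR^{*-1}G^\top],\qquad R^*=\tfrac1m\Phi_{L^*}.\tag{1}$$
Let $\mu_1^*\ge\dots\ge\mu_n^*$ be the eigenvalues of $R^*$. The restricted problem confines the right factor to
$$\mathcal M_r=\{\hat R=USU^\top+\mu_\perp(I-UU^\top):\ U^\top U=I_r,\ S\succ0,\ \mu_\perp>0\}.$$
A *restricted optimum* is any global minimizer $(L,\hat R)$ of this problem, and $\mathcal J^{\rm restr}$ is its value. The conjecture concerns $\Phi_L$ at such a point.

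### 2.2 The floor and whitened coordinates

We say that $\Sigma$ has **floor** $\delta\in(0,1]$ if
$$\mathbb E(a^\top Gb)^2\ \ge\ \delta\,(a^\top L^*a)(b^\top R^*b)\qquad\text{for all }a,b.\tag{2}$$
This holds whenever $\Sigma\succeq\delta L^*\otimes R^*$. Every $\Sigma\succ0$ therefore has a positive floor, and a Kronecker product has floor $1$. Throughout, $\theta=1-\delta$.

Put $\bar G=L^{*-1/2}GR^{*-1/2}$ and
$$T(A)=\tfrac1n\mathbb E[\bar GA\bar G^\top],\qquad T^\dagger(A)=\tfrac1m\mathbb E[\bar G^\top A\bar G].$$
These positive maps are adjoint with respect to $\tau$. By (1), they preserve $I$ and $\tau$. Condition (2) says that $T_0(A)=T(A)-\delta\tau(A)I$ and its adjoint are still positive. Both send $I$ to $\theta I$, so
$$\|T(A)\|\le\theta\|A\|,\qquad\|T^\dagger(A)\|\le\theta\|A\|\qquad\text{for traceless symmetric }A.\tag{3}$$

Represent a right factor $R$ by $Y=R^{*1/2}R^{-1}R^{*1/2}$. The best left factor is then $L=L^{*1/2}T(Y)L^{*1/2}$, and substitution gives
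$$\mathcal J(L,R)-\mathcal J(L^*,R^*)=\tfrac{mn}2F(Y),\qquad F(Y)=\tau\log T(Y)-\tau\log Y,$$
$$\Psi:=\tfrac1m\Phi_L=R^{*1/2}W(Y)R^{*1/2},\qquad W(Y)=T^\dagger\big(T(Y)^{-1}\big).$$
The gradient of $F$ with respect to $\tau$ is $\nabla F(Y)=W(Y)-Y^{-1}$.

Since $F$ is scale invariant, we may take $Y$ *normalized*, meaning $\tau Y=1$. Then $T(Y)\succeq\delta I$ and $\tau(T(Y)^{-1})\ge1$, which give
$$\delta I\preceq W(Y)\preceq\delta^{-1}I.\tag{4}$$

## 3 What the Restriction Preserves

### 3.1 Approximation gap

Define
$$\mathcal B_r=\frac{m(n-r)}2\min_{|J|=n-r}\log\frac{\mathrm{AM}(\mu_j^*:j\in J)}{\mathrm{GM}(\mu_j^*:j\in J)} .$$
The choice $J=\{r+1,\dots,n\}$ gives the upper bound of Sun and Wei (2026, Claim 1).

**Claim 1 (Two-sided gap).** *If $\Sigma$ has floor $\delta$, then*
$$\delta\,\mathcal B_r\ \le\ \mathcal J^{\rm restr}-\mathcal J^{\rm full}\ \le\ \mathcal B_r .$$
*For every $\delta$ and $r$, both constants are optimal over all dimensions, even among instances whose best subset is $\{r+1,\dots,n\}$.*

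The proof is in Appendix B.

*Remark.* At a restricted optimum, $\mathcal J(L,\hat R)-\mathcal J(L,\Psi)\le\mathcal B_r$. By Lemma 3, the AM/GM ratio of the untracked eigenvalues of $\Phi_L$ is therefore at most that of the tail of $R^*$. So the conjecture always holds on average. An average over many eigenvalues can hide new dominant ones, which is why we study $\mathrm{sp}_r$.

### 3.2 Flatness of the restricted optimum

**Theorem 1 (Above the threshold).** *There are absolute constants $c,C>0$ with the following property. Let $\Sigma$ have floor $\delta>\delta_*$, let $r\le n/3$, and put $\eta=\mathrm{sp}_r(R^*)/(\delta-\delta_*)^2$. Every restricted optimum satisfies*
$$\mathrm{sp}_r(\Phi_L)\le C\eta .$$
*If $\eta\le c$, then also*
$$(1-C\eta)\,L^*\otimes R^*\ \preceq\ L\otimes\hat R\ \preceq\ (1+C\eta)\,L^*\otimes R^* .$$
*If in addition $\mu_r^*>(1+C\eta)\mu_n^*$, then $U$ spans the top-$r$ eigenspace of $\Phi_L$.*

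The proof is in Appendix C. The first two conclusions allow spikes of any height, including spikes that merge into the tail.

### 3.3 Origin of the threshold

The threshold comes from the following known inequality (see Appendix A).

**Lemma 1 (Deleting a corner).** *For symmetric $A$ and an orthogonal projector $Q$, we have $\|A-QAQ\|\le\frac2{\sqrt3}\|A\|$.*

*Proof.* Split a unit vector as $v=p+q$ with $q=Qv$, and let $x=|p|^2$. Then $v^\top(A-QAQ)v=p^\top A(p+2q)$, and $|p|^2|p+2q|^2=x(4-3x)\le4/3$. ∎

To first order, an error in the right factor passes to the left factor and returns, shrinking by $\theta^2$ according to (3). Flattening the tail then deletes the tail block of the error but keeps the blocks that couple tail and spike. This can *increase* its operator norm. The worst-case gain of one round is

$$\boxed{\ \sigma=\tfrac2{\sqrt3}(1-\delta)^2,\qquad \sigma<1\iff\delta>\delta_*\ }$$

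The next section shows that a single gradient distribution can realize this gain arbitrarily many times in succession.

## 4 Counterexamples

### 4.1 New spikes below the threshold

For $\delta<\delta_*$, let $u_\delta>1$ be the unique solution of
$$\theta^4\Big(1+\frac1{u(u+2)}\Big)=\theta+\delta u^2.\tag{5}$$
Put
$$g(x)=\delta+\frac{\theta x}{\theta+\delta x},\qquad b_\delta=g(u_\delta^2).$$
Then $b_\delta>1$, and $b_\delta\sim\delta^{-1/2}$ as $\delta\to0$.

**Theorem 2 (Below the threshold).** *Let $0<\delta<\delta_*$, $1<b<b_\delta$ and $\varepsilon>0$. There are dimensions $m=n$, a rank $r\le\varepsilon n$ and a centered Gaussian gradient with*
$$\Sigma\succeq\delta L^*\otimes R^*,\qquad \mathrm{sp}_r(R^*)\le\varepsilon,\qquad\mu_r^*\ge b\,\mu_{r+1}^*,$$
*such that at every restricted optimum:*

1. *$\Phi_L$ has more than $r$ eigenvalues that exceed $b$ times the mean of its untracked eigenvalues;*
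2. *$U$ is orthogonal to an eigenvector of $R^*$ with the spike eigenvalue $\mu_r^*$;*
3. *the extreme eigenvalues of $\hat R^{-1}R^*$ have ratio at least $b^2$.*

The height $b$ does not depend on $\varepsilon$. Simply averaging the tail of $R^*$ gives a feasible factor within $1+\varepsilon$ of $R^*$ in every direction. The KL objective prefers a factor that stays a fixed distance away.

### 4.2 Amplification near the threshold

Let $\mathrm{Amp}(\delta)$ be the supremum of $\mathrm{sp}_r(\Phi_L)/\mathrm{sp}_r(R^*)$. It ranges over all dimensions, all $r\le n/3$, all $\Sigma$ with floor $\delta$ and $\mathrm{sp}_r(R^*)>0$, and all restricted optima.

**Theorem 3 (Sharp rate).** *We have $\mathrm{Amp}(\delta)=\Theta((\delta-\delta_*)^{-2})$ for $\delta_*<\delta\le1$, and $\mathrm{Amp}(\delta)=\infty$ for $0<\delta\le\delta_*$.*

Both theorems use a cascade of $2\times2$ blocks, each pairing a spike direction with a tail direction. Each level has far fewer copies than the one before. It therefore inherits the error of that level and has almost no effect on it. Appendix D gives the construction, and Appendices E and F prove the theorems.

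## 5 Conclusion

The spike-and-flat restriction always preserves flatness on average, and its KL cost is determined by the spectrum of $R^*$ up to the sharp factor $1/\delta$. For $r\le n/3$, a dimension-free linear bound on the tail spread holds exactly when $\delta>\delta_*$. The spectrum of the full factor alone therefore cannot certify the conjecture in all dimensions.

**Limitations.** Sun and Wei state their conjecture informally, and its formulation through $\mathrm{sp}_r$ is ours. The results concern population optima and do not address moving-average dynamics or training loss. The counterexamples need large dimensions, which we have not quantified, and they do not contradict the measurements on GPT-2. In these examples $U$ is still the top-$r$ eigenspace of $\Phi_L$; what fails is that this space captures the dominant directions. We have not measured the floor of a trained network.

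## References

- J. R. Angelos, C. C. Cowen, S. K. Narayan (1992). Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 170.
- M.-D. Choi (1980). Some assorted inequalities for positive linear maps on C\*-algebras. *J. Operator Theory* 4.
- C. Franks, R. Oliveira, A. Ramachandran, M. Walter (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
- V. Gupta, T. Koren, Y. Singer (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- L. Gurvits (2004). Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.* 69.
- R. H. Levene (2014). Norms of idempotent Schur multipliers. *New York J. Math.* 20.
- W. Lin et al. (2025). Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization. Preprint.
- B. Liu, W. Zhou, C. Zhao (2026a). Rethinking Bregman divergences in Kronecker-factored optimizers. arXiv:2606.00542.
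- B. Liu et al. (2026b). How Bregman divergences shape Shampoo. arXiv:2610.08534.
- M. Raginsky (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory* 62.
- E. Smith (2026). Online subspace tracking for Kronecker preconditioners: Partial-refresh SOAP and low-rank coupled KL-Shampoo. arXiv:2612.27616.
- R. Sun, E. Wei (2026). Pro-KLShampoo: Projected KL-Shampoo with whitening recovered by orthogonalization. arXiv:2605.06316.
- Y. Sun, P. Babu, D. P. Palomar (2015). Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. arXiv:1506.05215.
- M. E. Tipping, C. M. Bishop (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61.
- M. Welling, F. Agakov, C. K. I. Williams (2003). Extreme components analysis. *NIPS*.

## A Related work

**Structured Kronecker preconditioners.** The closest work is Sun and Wei (2026), which supplies the restricted problem, the upper bound on the gap and the conjecture. Smith (2026) compresses both factors, using the optimal tail level for a fixed target matrix. Liu et al. (2026a,b) study how the choice of divergence distributes Kronecker approximation error. We know of no earlier lower bound on the restricted gap beyond nonnegativity, and no earlier dimension-free spectral guarantee for the coupled restricted optimum.

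**Spiked covariance fitting.** With $L$ fixed, the restricted problem is extreme components analysis (Welling et al., 2003), which extends probabilistic PCA (Tipping and Bishop, 1999). Lemma 3 is due to that work and also follows from Claims 2 and 3 of Sun and Wei. Sun et al. (2015) apply majorization–minimization to Tyler's estimator with a spiked constraint. Step 1 of Appendix C uses a majorization of the same kind.

**Positive maps and Schur multipliers.** The function $F$ is the capacity objective of operator scaling (Gurvits, 2004), whose link to Kronecker estimation is developed by Franks et al. (2021). Condition (2) is a Doeblin minorization, and such conditions classically give contraction of divergences (Raginsky, 2016). Lemma 2 combines that idea with an inequality of Choi (1980). The constant $2/\sqrt3$ is the norm of $2\times2$ triangular truncation (Angelos et al., 1992; Levene, 2014).

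## B Proof of Claim 1 (two-sided gap)

Write $D(Y,Y_1)=\tau\varphi(Y_1^{-1/2}YY_1^{-1/2})$, and let $\kappa$ denote the condition number.

**Lemma 2 (Growth).** *For normalized $Y,Y_1\succ0$ and $\Delta=Y-Y_1$,*
$$F(Y)\ge F(Y_1)+\tau(\nabla F(Y_1)\Delta)+\big(1-\theta\kappa(Y_1)\big)D(Y,Y_1).$$
*Moreover, $D(Y,Y_1)\ge\tau(\Delta^2)/(2\max\{\|Y\|,\|Y_1\|\}^2)$.*

*Proof.* Expanding the two log-determinants gives
$$F(Y)-F(Y_1)-\tau(\nabla F(Y_1)\Delta)=D(Y,Y_1)-D(T(Y),T(Y_1)).$$
Let $Z_s=Y_1+s\Delta$. The identity $\varphi(1+x)=\int_0^1sx^2(1+sx)^{-1}ds$ yields
$$D(Y,Y_1)=\int_0^1s\,\tau(Y_1^{-1}\Delta Z_s^{-1}\Delta)\,ds,$$
which proves the second assertion.

Diagonalize by congruence, so that $Z_s=\sum_ia_ia_i^\top$ and $\Delta=\sum_ih_ia_ia_i^\top$ for a basis $(a_i)$. Then $\Delta Z_s^{-1}\Delta=\sum_ih_i^2a_ia_i^\top$. Since $T(\Delta)=T_0(\Delta)$ and $T(Z_s)\succeq T_0(Z_s)$,
$$\begin{pmatrix}T(Z_s)&T(\Delta)\\T(\Delta)&T_0(\Delta Z_s^{-1}\Delta)\end{pmatrix}\succeq\sum_i\begin{pmatrix}1&h_i\\h_i&h_i^2\end{pmatrix}\otimes T_0(a_ia_i^\top)\succeq0 .$$
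Take the Schur complement and use $T(Y_1)\succeq\lambda_n(Y_1)I$:
$$\tau\big(T(Y_1)^{-1}T(\Delta)T(Z_s)^{-1}T(\Delta)\big)\le\frac{\theta\,\tau(\Delta Z_s^{-1}\Delta)}{\lambda_n(Y_1)}\le\theta\kappa(Y_1)\,\tau(Y_1^{-1}\Delta Z_s^{-1}\Delta).$$
Integrating gives $D(T(Y),T(Y_1))\le\theta\kappa(Y_1)D(Y,Y_1)$. ∎

Taking $Y_1=I$ shows that, for normalized $Y$,
$$\delta\,\tau\varphi(Y)\ \le\ F(Y)=\tau\varphi(Y)-\tau\varphi(T(Y))\ \le\ \tau\varphi(Y).\tag{6}$$
Only (1) and (2) were used. Hence any pair satisfying them is the full optimum, uniquely up to scale. The lower bound also makes the normalized sublevel sets compact, so restricted optima exist.

Call $\hat R$ a *best fit* to $\Psi\succ0$ if it minimizes $\mathrm{Tr}(\hat R^{-1}\Psi)+\log\det\hat R$ over $\mathcal M_r$. At a restricted optimum, $\hat R$ is a best fit to $\Phi_L/m$.

**Lemma 3 (Best fits).** *For any best fit, there are an orthonormal eigenbasis $(u_i)$ of $\Psi$, with eigenvalues $\psi_i$, and a set $\mathcal I$ of $r$ tracked indices such that:*

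- *$U$ spans $\{u_i:i\in\mathcal I\}$, and $\hat RU=\Psi U$;*
- *$\mu_\perp$ is the mean of the untracked $\psi_j$;*
- *$\varphi(\psi_i/\mu_\perp)\ge\varphi(\psi_j/\mu_\perp)$ whenever $i\in\mathcal I$ and $j\notin\mathcal I$.*

*Proof.* Write $\hat R^{-1}=\mu_\perp^{-1}I+K$, with the range of $K$ inside that of $U$. The gradient of the objective in $\hat R^{-1}$ is $\Psi-\hat R$. Varying $K$ by congruences gives $(\Psi-\hat R)K=0$. If $\operatorname{rank}K<r$, arbitrary rank-one variations give $\Psi=\hat R$. In both cases $\Psi U=\hat RU$. Varying $\mu_\perp$ gives $\mathrm{Tr}(\Psi-\hat R)=0$.

Up to a constant, the objective now equals $\sum_{j\notin\mathcal I}\varphi(\psi_j/\mu_\perp)$. Exchanging a tracked and an untracked index at fixed $\mu_\perp$ proves the last assertion. ∎

*Proof of Claim 1.* Apply Lemma 3 with $\Psi=R^*$. It shows that the minimum of $\frac{mn}2\tau\varphi(Y)$ over $\hat R\in\mathcal M_r$ is $\mathcal B_r$, attained at a normalized $Y$. Both bounds now follow from (6). Kronecker products attain the upper bound.

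For sharpness of the lower bound, take $m=n$ and $L^*=I$. Let $R^*$ be diagonal, with $r+1$ entries equal to $K>1$ and the rest equal to $1$. Give $\bar G$ independent centered entries of variance $\delta+\theta n\mathbf 1_{i=j}$. Then (1) and (2) hold, and $T(Y)=\delta I+\theta Y$ for normalized diagonal $Y$.

Let $n\to\infty$. Every subset $J$ contains $j\ge1$ spikes, and its value of $(n-r)\log(\mathrm{AM}/\mathrm{GM})$ tends to $j\varphi(K)$. So the bottom subset is eventually best, and $\frac2m\mathcal B_r\to\varphi(K)$. For the corresponding $Y$, we have $nF(Y)\to\varphi(K)-\varphi(\delta+\theta K)$. The ratio of this limit to $\varphi(K)$ tends to $\delta$ as $K\to\infty$. ∎

## C Proof of Theorem 1 (above the threshold)

Scale so that $\mu_n^*=1$, and put $\varepsilon=\mathrm{sp}_r(R^*)$. If $\varepsilon=0$, then (6) forces $Y=I$ and the theorem follows. Otherwise put
$$M=\frac{C_0}{1-\sigma},\qquad h=M\varepsilon,\qquad\zeta=M^2\varepsilon .$$
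We will choose absolute constants in this order: $C_0$ large, $C_1$ large, $c_0$ small. Since $1-\sigma$ is comparable to $\delta-\delta_*$, the quantity $\zeta$ is comparable to $\eta$.

If $\zeta>c_0$, then (4) gives $\mathrm{sp}_r(\Phi_L)\le(1+\varepsilon)/\delta^2\le C\eta$. The other conclusions are vacuous in this case when $c$ is small.

Assume from now on that $\zeta\le c_0$, so that $h^2=\zeta\varepsilon\le\varepsilon$. Matrix $O(\cdot)$ terms refer to the operator norm. In Steps 0–2, all implied constants are absolute and independent of $C_0,C_1,c_0$.

**Step 0: small objective fixes the tail level.** Let $R\succ0$ have at least $n-r$ eigenvalues in $[1,1+\varepsilon]$, and let $\hat R\in\mathcal M_r$. Suppose that $Y=R^{1/2}\hat R^{-1}R^{1/2}$ is normalized and $F(Y)\le\varepsilon^2$. We claim that
$$\tau|Y-I|=O(\varepsilon),\qquad\mu_\perp=1+O(\varepsilon).\tag{7}$$

By (6), $\tau\varphi(Y)=O(\varepsilon^2)$. Pinsker's inequality, applied to the eigenvalues, gives $\tau|Y-I|\le\sqrt{2\tau\varphi(Y)}$ and hence the first bound.

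The tail space of $R$ and the untracked space of $\hat R$ intersect in dimension at least $n-2r\ge n/3$. On this intersection, the Rayleigh quotients of $\hat R^{-1/2}R\hat R^{-1/2}$ lie in $[1,1+\varepsilon]/\mu_\perp$. That matrix has the same spectrum as $Y$. Convexity of $\varphi$ gives $\tau\varphi(Y)\ge\frac13\min_{s\in[1,1+\varepsilon]}\varphi(s/\mu_\perp)$, which proves the second bound.

**Step 1: a stationary point after deleting the small spikes.** Let $r'\le r$ count the eigenvalues of $R^*$ above $1+\zeta$. Obtain $R'$ from $R^*$ by resetting $\mu^*_{r'+1},\dots,\mu^*_r$ to $1$. Keep the map $T$ unchanged, and consider the compact set
$$\mathcal K=\{Y=R'^{1/2}\hat R^{-1}R'^{1/2}:\ \hat R\in\mathcal M_{r'},\ \tau Y=1,\ \|Y-I\|\le h\}.$$
Averaging the bottom $n-r'$ eigenvalues of $R'$ gives a point of $\mathcal K$ within $\varepsilon$ of $I$. There, $F\le\varepsilon^2$ by (6).

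Let $Y'$ minimize $F$ on $\mathcal K$, with corresponding factor $\hat R_1$. Put $W=W(Y')$ and $\Psi'=R'^{1/2}WR'^{1/2}$. Expanding the inverse gives $W=I-T^\dagger T(Y'-I)+O(h^2)$. By (3),
$$\|W-I\|\le\theta^2h+O(\varepsilon),\qquad\tau W=1+O(\varepsilon).\tag{8}$$

Let $\hat R_+$ be any best fit to $\Psi'$ in $\mathcal M_{r'}$, with tail level $\mu_+$. Put $Y_+=R'^{1/2}\hat R_+^{-1}R'^{1/2}$. Concavity of $\log\det$ gives the majorization
$$F(Y)\le\mathcal Q(Y):=\tau\log T(Y')+\tau(WY)-1-\tau\log Y,$$
with equality at $Y'$. Up to an additive constant and a factor $1/n$, the function $\mathcal Q$ is the best-fit objective. Hence
$$F(Y_+)\le\mathcal Q(Y_+)\le\mathcal Q(Y')=F(Y')\le\varepsilon^2.\tag{9}$$
We now show that $\bar Y=Y_+/\tau Y_+$ belongs to $\mathcal K$.

*The scale.* Lemma 3 gives $\tau(WY_+)=1$. By (7) and (8),
$$1/\tau Y_+=\tau W+\tau\big((W-I)(\bar Y-I)\big)=1+O(\varepsilon).$$
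Together with (7), this gives $\mu_+=1+O(\varepsilon)$.

*The tracked space.* The top $r'$ eigenvalues of $\Psi'/\mu_+$ are at least $1+Mh-O(h)$, and the others are $1+O(h)$. For large $C_0$, Lemma 3 forces the top $r'$ to be tracked. Therefore $\Gamma=\Psi'-\hat R_+$ is traceless, is supported on the untracked space $\mathcal F$, and has norm $O(h)$. In particular,
$$Y_+^{-1}=W-R'^{-1/2}\Gamma R'^{-1/2}=I+O(h).\tag{10}$$

*The tail block.* Let $y\in\mathcal F$ be a unit vector, and put $A=I-R'^{-1}\succeq0$. Since $R'\succeq I$, (10) gives $\hat R_+^{-1}=R'^{-1}+O(h)$. Also $\hat R_+^{-1}y=y/\mu_+$, so $|Ay|=O(h)$. Each eigenvalue of $A$ is at most $\varepsilon$ or at least $\zeta/2$. Hence
$$0\le y^\top Ay\le\varepsilon+2|Ay|^2/\zeta=O(\varepsilon).$$
For $v=R'^{-1/2}y$, we have $|v|^2=1-y^\top Ay$ and $v^\top Y_+v=1/\mu_+$. If $Q$ is the orthogonal projector onto $R'^{-1/2}\mathcal F$, it follows that $Q(Y_+-I)Q=O(\varepsilon)$.

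*The other blocks.* Write $\Pi(B)=B-QBQ$. By (10), $\Pi(Y_+^{-1})=\Pi(W)$ and $Y_+-I=-(Y_+^{-1}-I)+O(h^2)$. Thus $Y_+-I=-\Pi(W-I)+O(\varepsilon)$. Lemma 1 and (8) now give, for large $C_0$,
$$\|\bar Y-I\|\le\sigma h+O(\varepsilon)=h-C_0\varepsilon+O(\varepsilon)\le h .$$

So $\bar Y\in\mathcal K$, and minimality of $Y'$ forces $\mathcal Q(Y_+)=\mathcal Q(Y')$ in (9). Hence $\hat R_1$ is itself a best fit to $\Psi'$, and we may take $\hat R_+=\hat R_1$ above. Let $Q_1$ project onto its untracked space. Its tail level is $1+O(\varepsilon)$, and
$$\nabla F(Y')=R'^{-1/2}\Gamma R'^{-1/2},\qquad\Gamma=Q_1\Gamma Q_1,\qquad\mathrm{Tr}\,\Gamma=0,\qquad\|\Gamma\|=O(h).\tag{11}$$

**Step 2: comparison with a global optimum.** Take any restricted optimum, with $Y$ normalized, and use the notation of Lemma 3 for $\Psi=\Phi_L/m$. Averaging the tail of $R^*$ shows that $F(Y)\le\varepsilon^2$, so $\mu_\perp=1+O(\varepsilon)$. Put
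$$t=\max_{j\notin\mathcal I}|\psi_j/\mu_\perp-1|.$$

By (4), at least $n-r$ eigenvalues of $\Psi$ lie in $[\delta,2/\delta]$. The untracked indices have the $n-r$ smallest values of $\varphi(\psi_j/\mu_\perp)$, so $t=O(1)$. From $\Psi\preceq(1+t)\hat R$ and (4), we get $\|Y\|=O(1)$.

Every tracked index satisfies $\varphi(\psi_i/\mu_\perp)=\Omega(t^2)$ by Lemma 3. Since $t=O(1)$, this implies
$$d_i:=|1/\psi_i-1/\mu_\perp|=\Omega(t)\qquad(i\in\mathcal I).\tag{12}$$

Suppose, for a contradiction, that $t\ge C_1\zeta$. Put $k=r-r'$ and $H=(R^*R'^{-1})^{1/2}$; the two matrices commute. Then $H-I$ has rank at most $k$ and norm at most $\zeta$. Define
$$\nu=\tau(HY'H),\qquad X_1=\hat R_1^{-1}/\nu,\qquad Y_1=R^{*1/2}X_1R^{*1/2}=HY'H/\nu .$$
The point $Y_1$ is normalized and feasible for the original problem. It satisfies $\|Y_1-I\|=O(\zeta)$. Since $|\nu-1|\le\|HY'H-Y'\|_F/\sqrt n$, it also satisfies $\|Y_1-Y'\|_F=O(\sqrt k\,\zeta)$.

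Kadison's inequality states that a unital positive map satisfies $T(A)^2\preceq T(A^2)$ for symmetric $A$. So $T$ and $T^\dagger$ are contractions for the norm $(\tau A^2)^{1/2}$. Hence $\nabla F$ is $O(1)$-Lipschitz in Frobenius norm on the set $\|Y-I\|\le\frac12$. With (11), this yields
$$\nabla F(Y_1)=R^{*-1/2}\Gamma R^{*-1/2}+\Xi,\qquad\|\Xi\|_F=O(\sqrt k\,\zeta).\tag{13}$$

Put $X=\hat R^{-1}$, $\Delta=Y-Y_1$ and $V=\sum_{i\in\mathcal I}d_i^2|Q_1u_i|^2$. We have $Q_1X_1=x_1Q_1$ for a scalar $x_1=1+O(\zeta)$. For large $C_1$, (12) gives $|1/\psi_i-x_1|\ge d_i/2$ on $\mathcal I$. Since $R^*\succeq I$,
$$\|\Delta\|_F^2\ge\|X-X_1\|_F^2\ge\|Q_1(X-x_1I)\|_F^2\ge V/4=\Omega(t^2k).\tag{14}$$
The last step uses $\sum_{i\in\mathcal I}|Q_1u_i|^2\ge r-\operatorname{rank}(I-Q_1)=k$.

By (11), $\mathrm{Tr}(\Gamma X_1)=\mathrm{Tr}\,\Gamma=0$. Therefore
$$|\mathrm{Tr}(\Gamma(X-X_1))|\le\|\Gamma\|\sum_{i\in\mathcal I}d_i|Q_1u_i|^2=O(h/t)\,V .$$
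Combining this with (13) and (14) gives $|\mathrm{Tr}(\nabla F(Y_1)\Delta)|=O(\zeta/t)\|\Delta\|_F^2$. For small $c_0$, we have $1-\theta\kappa(Y_1)\ge\delta_*/2$. Lemma 2 and global optimality then give
$$0\ \ge\ n\big(F(Y)-F(Y_1)\big)\ \ge\ \big(\Omega(1)-O(1/C_1)\big)\|\Delta\|_F^2 .$$

For large $C_1$ this forces $\Delta=0$, and (14) gives $k=0$. Then $R'=R^*$, $Y=Y'$ and $\Psi-\hat R=\Gamma$. So $t=O(h)$, a contradiction. We conclude that $t<C_1\zeta$.

**Step 3: conclusion.** Choose $c_0$ so that $t\le\delta_*/2$. The definition of $t$ gives
$$(1-t)W(Y)^{-1}\preceq Y\preceq(1+t)W(Y)^{-1}.$$
The spectra of $T(Y)$ and $W(Y)^{-1}$ lie in $[\delta+\theta\lambda_n(Y),\ \delta+\theta\lambda_1(Y)]$. Hence
$$\lambda_1(Y)\le(1+t)(\delta+\theta\lambda_1(Y)),\qquad\lambda_n(Y)\ge(1-t)(\delta+\theta\lambda_n(Y)).$$
It follows that $Y$, $T(Y)$ and $W(Y)$ are all $I+O(\eta)$. The formulas of §2.2 give the first two conclusions.

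Finally, every untracked eigenvalue of $\Psi$ is $1+O(\eta)$, while $\lambda_r(\Psi)\ge(1-O(\eta))\mu_r^*$. For large $C$, the last hypothesis of the theorem forces the top $r$ eigenvalues to be tracked. ∎

## D Cascades

Fix $\delta\in(0,1)$. A *cascade* has levels $k=1,\dots,d$, each with two cells $(k,+)$ and $(k,-)$. A cell $\alpha$ consists of a positive diagonal $2\times2$ matrix $R_\alpha$, a rank-one orthogonal projector $P_\alpha$ and a unit vector $v_\alpha$.

Starting from the signals $w_{0,\pm}=1$, define for each cell $\alpha$ at level $k$
$$W_\alpha=w_{k-1,+}P_\alpha+w_{k-1,-}(I-P_\alpha),\qquad\Psi_\alpha=R_\alpha^{1/2}W_\alpha R_\alpha^{1/2}.$$
Let $\psi_\alpha^+\ge\psi_\alpha^-$ be the eigenvalues of $\Psi_\alpha$, and let $u_\alpha$ be a unit eigenvector for $\psi_\alpha^-$. Resetting $\psi_\alpha^-$ to $1$ and whitening gives
$$Z_\alpha=W_\alpha-(\psi_\alpha^--1)R_\alpha^{-1/2}u_\alpha u_\alpha^\top R_\alpha^{-1/2}.\tag{15}$$
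The cell emits the signal $w_\alpha=g(1/v_\alpha^\top Z_\alpha^{-1}v_\alpha)$.

The cascade is *separated* if $\min_\alpha\varphi(\psi^+_\alpha)>\max_\alpha\varphi(\psi_\alpha^-)$.

**Lemma 4 (Realization).** *For every separated cascade there is a sequence of centered Gaussian gradients, indexed by $N\to\infty$, with $m=n$, $L^*=I$, $\Sigma\succeq\delta L^*\otimes R^*$ and*
$$R^*=I_{N_0}\oplus\bigoplus_{k,\pm}R_{k,\pm}\otimes I_{N_k},\qquad r=2\sum_{k\ge1}N_k=o(n).$$
*For any choice of normalized restricted optima,*
$$\Psi=\psi_0I_{N_0}\oplus\bigoplus_{k,\pm}\Psi^N_{k,\pm}\otimes I_{N_k},\qquad\psi_0\to1,\qquad\Psi^N_\alpha\to\Psi_\alpha,\qquad\mu_\perp\to1 .$$
*For large $N$, the upper eigenvectors of all copies of the blocks $\Psi_\alpha^N$ span $U$.*

*Proof.* **The instance.** Let $N_k=N^{2(d-k)+1}$ for $0\le k\le d$. Define block diagonal matrices $E_{k,\pm}$ as follows.

- On the block of the cell $(k,\pm)$ itself, $E_{k,\pm}$ equals $N^{-1}v_{k,\pm}v_{k,\pm}^\top\otimes I$.
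- On each cell $\alpha$ of level $k+1$, $E_{k,+}$ equals $(1-N^{-1})P_\alpha\otimes I$, and $E_{k,-}$ equals $(1-N^{-1})(I-P_\alpha)\otimes I$.
- All other blocks are zero.

Put $E_0=I-\sum_{k,\pm}E_{k,\pm}\succeq0$, and let $\alpha$ also take the value $0$. The traces of the $E_\alpha$ are positive integers that sum to $n$.

Give $\bar G$ independent centered Gaussian rows, of which $\mathrm{Tr}E_\alpha$ have covariance $\delta I+\theta nE_\alpha/\mathrm{Tr}E_\alpha$. Set $G=\bar GR^{*1/2}$. Each of these covariances has trace $n$, their average is $I$, and each dominates $\delta I$. So (1) holds and $\Sigma\succeq\delta I\otimes R^*$. By (6), $(I,R^*)$ is the full optimum.

For normalized $Y$, the matrix $T(Y)$ is diagonal. Its entries $\ell_\alpha$ and the matrix $W(Y)$ are
$$\ell_\alpha=\delta+\theta\frac{\mathrm{Tr}(E_\alpha Y)}{\mathrm{Tr}E_\alpha}\ge\delta,\qquad W(Y)=\delta\,\tau\big(T(Y)^{-1}\big)I+\theta\sum_\alpha\frac{E_\alpha}{\ell_\alpha}.\tag{16}$$
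This gives the block form of $\Psi$.

**The bulk.** At an optimum, Lemma 3 and (4) give $\lambda_n(\hat R)\ge\delta\lambda_n(R^*)$. So $Y$, $\Psi^{-1}$ and $1/\mu_\perp$ are bounded uniformly in $N$. The matrix $Y-\mu_\perp^{-1}I$ has rank $o(n)$, and $\tau Y=1$, so $\mu_\perp\to1$. The matrix $I-E_0$ also has rank $o(n)$. Hence $\ell_0\to1$, $\tau(T(Y)^{-1})\to1$ and $\psi_0\to1$. By (16), $\Psi^N_\alpha\to\Psi_\alpha$ at level $1$.

**Induction on levels.** Suppose that convergence holds through level $k$. Fix $s$ strictly between the two sides of the separation inequality. Consider three projectors:

- $P=UU^\top$;
- $\Pi_s$, the spectral projector of $\Psi$ for the eigenvalues with $\varphi(\psi/\mu_\perp)>s$;
- $P^{(k)}$, the projector onto the upper eigenvectors at levels $1,\dots,k$.

For large $N$, the projectors $\Pi_s$ and $P^{(k)}$ differ only on the later levels, which have total dimension $o(N_k)$. Both have rank $r+o(N_k)$. By Lemma 3, $P$ and $\Pi_s$ are nested. Therefore $\operatorname{rank}(P-P^{(k)})=o(N_k)$. For $k=d$ there are no later levels, and $P=P^{(d)}$ exactly.

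Now $\hat R^{-1}=\Psi^{-1}P+\mu_\perp^{-1}(I-P)$. So the block of $Y$ on a cell $\alpha$ of level $k$ equals $(Z_\alpha^{-1}+o(1))\otimes I$, plus a bounded matrix of rank $o(N_k)$.

The cell's own block contributes $N_k/N$ to $\mathrm{Tr}E_\alpha$, and the next level contributes at most $2N_k/N^2$. Thus $\ell_\alpha\to\delta+\theta v_\alpha^\top Z_\alpha^{-1}v_\alpha$, which means $\delta+\theta/\ell_\alpha\to w_\alpha$. Equation (16) gives convergence at level $k+1$. ∎

The choice of optima was arbitrary, so the convergence is uniform over all restricted optima.

## E Proof of Theorem 2 (below the threshold)

The left side of (5) decreases in $u$, and the right side increases without bound. The left side is larger at $u=1$ exactly when $\delta<\delta_*$, so $u_\delta$ is well defined. As $\delta\to0$, (5) reads $\theta^4/(u(u+2))=\delta(u^2+O(1))$. This gives $b_\delta\sim u_\delta^2\sim\delta^{-1/2}$.

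The function $g$ is increasing, with $g(1)=1$. For $x\ge1$ and $s=x+1/x-2$, direct calculation gives
$$g(x)-1=\frac{\theta^2(x-1)}{\theta+\delta x},\qquad g(x)\le\frac x{\theta+\delta x},\qquad g(x)g(1/x)=\frac{1+\delta\theta(1-\delta\theta)s}{1+\delta\theta s}\le1.\tag{17}$$

Call the interval between the eigenvalues of $Z_\alpha$ the *range* of the cell. By choosing $v_\alpha$, the cell can emit $g(\xi)$ for any $\xi$ in its range. Suppose that the range of the $+$ cell contains $x$, and the range of the $-$ cell contains $[1/x,1]$. By (17), the level can then emit the reciprocal pair $(g(x),1/g(x))$.

**The first level.** Fix $b'\in(b,b_\delta)$. Choose $x_1>1$ with $x_1^2\le1+\varepsilon$ and $x_1\le b'/b$. Take $R_{1,\pm}=\mathrm{Diag}(K,x_1^{\mp1})$ with $K$ large, and any projectors. Then $Z_{1,\pm}=\mathrm{Diag}(1,x_1^{\pm1})$, so this level can emit $(g(x_1),1/g(x_1))$.

**An amplifying level.** Suppose that the incoming signals are $(\beta,1/\beta)$, with $\beta=g(x_k)>1$. Give both cells $R_\alpha=\mathrm{Diag}(K,1)$. We have $\det W_\alpha=1$. By choosing $P_\alpha$, we can give the entry $a=(W_\alpha)_{11}$ any value in $[1/\beta,\beta]$.

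We design the cells in the limit $K\to\infty$. In this limit $\Psi_\alpha^{-1}\to a\,e_2e_2^\top$, so
$$\psi_\alpha^+\to\infty,\qquad\psi_\alpha^-\to1/a,\qquad Z_\alpha\to W_\alpha+(1-1/a)e_2e_2^\top .$$
The limiting $Z_\alpha$ has determinant $a$ and trace $1+\beta+1/\beta-1/a$. Thus $\xi>0$ lies in the range exactly when
$$\xi+\frac a\xi+\frac1a\le1+\beta+\frac1\beta.\tag{18}$$
This always holds for $\xi=1$.

Define $x=x_{k+1}>1$ by
$$x+2/\sqrt x=1+\beta+1/\beta .$$
The left side increases for $x\ge1$. At $x=\beta^2$ it exceeds the right side by $(\beta-1)^2(\beta+1)/\beta$, so $x<\beta^2$.

In the $+$ cell take $a=\sqrt x$. Then (18) holds at $\xi=x$. In the $-$ cell take $a=1/\sqrt x$. Then (18) holds at $\xi=1/x$, because $1/x+2\sqrt x\le x+2/\sqrt x$. So this level can emit $(g(x_{k+1}),1/g(x_{k+1}))$.

**Growth.** Put $u=\sqrt{x_k}$. By (17),
$$x_{k+1}+\frac2{\sqrt{x_{k+1}}}-3=\frac{(\beta-1)^2}\beta\ge\frac{\theta^4(u^2-1)^2}{u^2(\theta+\delta u^2)},$$
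whereas
$$x_k+\frac2{\sqrt{x_k}}-3=\frac{(u-1)^2(u+2)}u .$$
By (5), the first quantity is strictly larger when $1<u<u_\delta$. Hence the continuous map $x_k\mapsto x_{k+1}$ strictly increases every point of $(1,u_\delta^2)$. After finitely many levels we reach a first signal $B=g(x_k)>b'$. All lower eigenvalues so far lie in $[1/b',b']$.

**The last level.** The incoming signals are $(B,1/B)$.

- In the $+$ cell take $R_\alpha=\mathrm{Diag}(B,1)$, $P_\alpha=e_2e_2^\top$ and $v_\alpha=e_1$. Then $\Psi_\alpha=\mathrm{Diag}(1,B)$, so the spike has moved to the orthogonal direction.
- In the $-$ cell take $R_\alpha=\mathrm{Diag}(K,1)$, $a=1/b'$ and any $v_\alpha$. Then $\psi_\alpha^-\to b'$.

In the limit, all upper eigenvalues are at least $B$, and all lower eigenvalues lie in $[1/b',b']$. Moreover $\varphi(1/b')\le\varphi(b')<\varphi(B)$. Keep all $P_\alpha$ and $v_\alpha$ fixed. By continuity through the finitely many levels, the cascade is separated for large finite $K>B$. Apply Lemma 4 with $N$ large.

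The tail of $R^*$ lies in $[1/x_1,x_1]$, and $\mu_r^*=B\ge bx_1$. So the instance has the stated spectrum. The three conclusions follow from the last level.

1. The $r$ upper eigenvalues of $\Psi$ and the lower eigenvalue of the last $-$ cell all exceed $b\mu_\perp$.
2. On the last $+$ cell every $E_\alpha$ is diagonal, so $\Psi$ is exactly diagonal there. Hence $U$ is orthogonal to the copies of $e_1$ in that cell, which have $R^*$-eigenvalue $B$.
3. On the same cell, $\hat R^{-1}R^*$ is arbitrarily close to $\mathrm{Diag}(B,1/B)$. ∎

## F Proof of Theorem 3 (sharp rate)

Theorem 1 gives the upper bound. Kronecker products give $\mathrm{Amp}\ge1$, and $\mathrm{Amp}$ is nonincreasing in $\delta$. It therefore suffices to prove $\mathrm{Amp}(\delta)=\Omega(\gamma)$ as $\delta\downarrow\delta_*$, where
$$\gamma=\frac{\theta^4}{48(1-\sigma)^2}.$$

The construction uses spikes only $\gamma\varepsilon$ above the tail. Their rotation adds a quadratic term to the gain. At each level take
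$$R_+=\mathrm{Diag}(2,1-\varepsilon),\qquad R_-=\mathrm{Diag}(1+\gamma\varepsilon,1),\qquad P_\pm=\tfrac12(I\pm J),\qquad v_\pm=v,$$
where
$$J=\frac1{\sqrt3}\begin{pmatrix}1&\sqrt2\\\sqrt2&-1\end{pmatrix},\qquad v=\frac1{\sqrt3}\begin{pmatrix}\sqrt2\\1\end{pmatrix}.$$
We let $\varepsilon\to0$ with $\delta$ and the depth fixed. The $O(\varepsilon^2)$ terms may depend on both.

**One level.** Write the incoming signals as $1+\varepsilon(z\pm y)+O(\varepsilon^2)$, and the outgoing ones likewise with $z',y'$. Assume
$$0\le y\le c_1\gamma,\qquad-y/10\le z\le y,\tag{19}$$
where $c_1\le1/30$ is a small absolute constant. Then $W_\pm=I+\varepsilon\Lambda_\pm+O(\varepsilon^2)$, where $\Lambda_\pm=zI\pm yJ$. These matrices satisfy
$$v^\top\Lambda_\pm v-\tfrac13(\Lambda_\pm)_{22}=\tfrac23z\pm\tfrac2{\sqrt3}y .$$

In the $+$ cell, $\psi^-=1+\varepsilon((\Lambda_+)_{22}-1)+O(\varepsilon^2)$, with eigenvector $e_2+O(\varepsilon)$. Since $g'(1)=\theta^2$, (15) gives
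$$z'+y'=\theta^2\big(\tfrac23z+\tfrac2{\sqrt3}y+\tfrac13\big).$$

In the $-$ cell, $Z_-=I+\varepsilon(\Lambda_--\lambda uu^\top)+O(\varepsilon^2)$, where $(\lambda,u)$ is the lower eigenpair of $\mathrm{Diag}(\gamma,0)+\Lambda_-$. Put $s=(\Lambda_-)_{12}=-\sqrt{2/3}\,y$ and $p=(\Lambda_-)_{22}=z+y/\sqrt3$. Expansion in $y/\gamma$ gives, with absolute constants,
$$\lambda=p-s^2/\gamma+O(y^3/\gamma^2),\qquad(v^\top u)^2=\tfrac13\big(1-2\sqrt2\,s/\gamma\big)+O(y^2/\gamma^2).$$
Therefore $\lambda(v^\top u)^2=p/3+q$, where
$$q=\frac1\gamma\Big(\frac29y^2+\frac4{3\sqrt3}zy\Big)+O(y^3/\gamma^2).$$
For small $c_1$, (19) implies $y^2/(8\gamma)\le q\le2y^2/\gamma$. The output of this cell is
$$z'-y'=\theta^2\big(\tfrac23z-\tfrac2{\sqrt3}y-q\big).$$
Solving the two output equations gives
$$y'=\sigma y+\theta^2\big(\tfrac16+\tfrac q2\big),\qquad z'=\theta^2\big(\tfrac23z+\tfrac16-\tfrac q2\big).$$

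**Iteration.** By the AM–GM inequality and the choice of $\gamma$,
$$\frac{\theta^2}{12}+\frac{\theta^2y^2}{16\gamma}\ge\frac{\theta^2y}{\sqrt{48\gamma}}=(1-\sigma)y .$$
Hence $y'\ge y+\theta^2/12$. The bounds on $z$ are preserved, since $z'\le y'$ and $z'\ge-y/15-c_1y\ge-y'/10$.

Starting from $y=z=0$, we reach a first value $y>c_1\gamma$ after a number of levels that does not depend on $\varepsilon$. For large $\gamma$, this value is at most $2c_1\gamma$.

**The last level.** Add two cells with $R_\alpha=\mathrm{Diag}(2,1)$, projectors $e_2e_2^\top$ and $e_1e_1^\top$, and any output vectors. Their lower eigenvalues are the two incoming signals.

For large $\gamma$ and small $\varepsilon$, every lower eigenvalue of the cascade is within $\gamma\varepsilon/4$ of $1$. Every upper eigenvalue exceeds $1+\gamma\varepsilon/2$. So the cascade is separated. Lemma 4 gives instances with $r\le n/3$ and
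$$\mathrm{sp}_r(R^*)=\frac\varepsilon{1-\varepsilon},\qquad\liminf_{N\to\infty}\mathrm{sp}_r(\Phi_L)\ge2y\varepsilon-O(\varepsilon^2).$$
Letting $\varepsilon\to0$ yields $\mathrm{Amp}(\delta)\ge2c_1\gamma$. ∎
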